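# The cost of choosing cluster matches after seeing the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization tests with few clusters often require each treated cluster to be matched with a control cluster. I determine the exact worst-case null distribution of the smallest *p*-value over all matchings of $q$ treated and $q$ control clusters. The result is a sum of binomial coefficients and holds for every $q$, every significance level, and arbitrary heterogeneity. It is sharp for Kolmogorov–Smirnov tests of quantile treatment effects. Searching over matchings raises the size of a nominal 5% test to 24.6% with five pairs, 55.4% with six, and 91.8% with ten. The optimal Bonferroni constant is $\binom{2q}{q}/2^q$ rather than $q!$, but even the best monotone correction needs 128 pairs before it can reject at the 5% level.

## 1. Introduction

When a policy is assigned to entire states, villages, or firms, no single cluster identifies its effect. With few clusters, a common remedy is to pair each treated cluster with a control cluster, estimate the effect once per pair, and apply the sign-change test of Canay, Romano, and Shaikh (2017). Hagemann (2023) extends this approach to quantile processes with his cluster-randomized Kolmogorov–Smirnov (CRK) test. Any matching fixed in advance gives a valid test, but $q$ treated and $q$ control clusters can be matched in $q!$ ways. In Hagemann's simulations with $q=6$, a 5% test rejects a true null 8.14% of the time if the best of three matchings is reported and 13.96% of the time with the best of ten. How far can this go? The union bound says nothing, because each test reaches its smallest *p*-value with probability $2^{-q}$ and $q!\,2^{-q}>1$ for $q\ge4$.

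In this paper, I answer the question exactly for estimators that are asymptotically a difference of two cluster-level terms. Let $d(0)=0$, let $d(i)=\lfloor\log_2 i\rfloor$ for $i\ge1$, and define
$$
N_q(r)=2\sum_{i=0}^{r-1}\binom{2q-1-d(i)}{q},\qquad \psi_q(\alpha)=\frac{N_q(\lfloor 2^q\alpha\rfloor)}{4^q}. \tag{1.1}
$$
Under the null, the limiting probability that some matching rejects at level $\alpha$ is at most $\psi_q(\alpha)$. This bound is approached, at all levels simultaneously, by empirical quantile processes from equally large clusters that differ only in their internal dependence. It follows that $\psi_q$ is the smallest valid monotone correction for a *p*-value whose matching may have been chosen after seeing the data.

The problem reduces to counting the points of a hypercube that rank near the top of at least one coset from a family of subgroups. An extremal ranking comes from a reflected random walk. The main work is to show that no ranking does better, which I do with a dimension count in characteristic two.

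The closest earlier work avoids or restricts the choice of matching. Hagemann (2023) averages the *p*-values and applies an inequality of Rüschendorf (1982). Lau (2025) selects a matching by estimated local power and proves validity when the selection has an asymptotically negligible effect on the test. Neither bounds the effect of an unrestricted search. For arbitrarily dependent *p*-values, the Bonferroni correction of the minimum cannot be improved (see Vovk and Wang, 2020). The only exact result I know for the present problem follows from Hodges's (1955) analysis of Galton's rank-order test. It covers identically distributed scalars at the single level $2^{-q}$.

The general method of bounding an ordered family by the dimension of a vector space comes from weak saturation and bootstrap percolation (Kalai, 1984; Balogh, Bollobás, Morris, and Riordan, 2012). Balister, Bollobás, Lee, and Narayanan (2018) use polynomials for a related threshold problem on the lines of a grid. I also use the bracketing of Greene and Kleitman (1976) and the standard basis of two-row Specht modules (James, 1978). The forms of these tools needed here are proved below.

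Section 2 solves the counting problem and applies it to symmetric processes. Section 3 gives the results for quantile processes, and Section 4 evaluates them numerically. Section 5 concludes. All proofs are in the appendix.

Throughout, $\mathcal U$ is a nonempty compact subset of $(0,1)$ and $\|\cdot\|$ is the supremum norm on $\mathcal U$. The symbol $|\cdot|$ denotes cardinality or Euclidean norm, and $\leadsto$ is weak convergence. Products and signs of real vectors are taken coordinatewise. Limits are as $n\to\infty$ with $q$ fixed unless stated otherwise.

## 2. Randomization inference over all matchings

This section uses only independence and symmetry. Let $A_1,\dots,A_q,B_1,\dots,B_q$ be independent processes on $\mathcal U$ with continuous paths, each distributed like its negative. They represent the estimation errors of the treated and control clusters. Let $\mathcal H$ be the set of permutations of $\{1,\dots,q\}$. A matching $h\in\mathcal H$ produces the vector
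$$
X_{[h]}=(A_1-B_{h(1)},\dots,A_q-B_{h(q)}).
$$
With $\mathcal G=\{1,-1\}^q$, the CRK statistic and its *p*-value are
$$
T(X)=\sup_{u\in\mathcal U}\frac1q\sum_{j=1}^qX_j(u),\qquad p(X,\mathcal G)=2^{-q}\,|\{g\in\mathcal G:T(gX)\ge T(X)\}|.
$$
The object of interest is $p_{\min}=\min_{h\in\mathcal H}p(X_{[h]},\mathcal G)$.

To compare the matchings, put $Y=(A_1,-B_1,\dots,A_q,-B_q)$ and $\mathcal C=\{1,-1\}^{2q}$. Changing the sign of a matched difference changes the signs of two entries of $Y$. Matching $h$ therefore corresponds to the subgroup
$$
\mathcal G_h=\{g\in\mathcal C:g_{2j-1}=g_{2h(j)}\text{ for }1\le j\le q\}.
$$
For $f\colon\mathcal C\to\mathbb R$, define the best rank of $x\in\mathcal C$ as
$$
R_f(x)=\min_{h\in\mathcal H}|\{g\in\mathcal G_h:f(gx)\ge f(x)\}|.
$$
If $f_Y(x)=\sup_u\sum_ix_iY_i(u)$ and $\mathbf 1=(1,\dots,1)$, then
$$
2^qp_{\min}=R_{f_Y}(\mathbf 1). \tag{2.1}
$$
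For a single subgroup, at most $r$ points in each coset have rank at most $r$. This is Hoeffding's (1952) argument for the validity of randomization tests. The following theorem gives the corresponding count for all $q!$ subgroups together.

**Theorem 2.1.** *For every $f\colon\mathcal C\to\mathbb R$ and every $r\in\{1,\dots,2^q\}$,*
$$
|\{x\in\mathcal C:R_f(x)\le r\}|\le N_q(r).
$$
*There is an injective function $f^*$ that attains equality for all such $r$.*

*Remarks.* (i) Let $S_i(x)=x_1+\dots+x_i$ and $S_0=0$. The function $f^*$ ranks points lexicographically by $(|S_1|,\dots,|S_{2q}|)$ and breaks ties arbitrarily.

(ii) If $L$ is the number of zeros of a simple random walk at times $0,\dots,2q-1$, the proof shows that $N_q(r)=4^q\,\mathrm E\min\{1,r2^{-L}\}$. In particular, $\psi_q(1)=1$. □

Averaging over sign changes turns the count into a probability bound.

**Theorem 2.2.** *For every $\alpha\in[0,1]$, $P(p_{\min}\le\alpha)\le\psi_q(\alpha)$.*

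*Remarks.* (i) The same proof applies if $T$ is any measurable function of the average process $\sum_jX_j/q$. This includes two-sided and Cramér–von Mises statistics.

(ii) The terms in (1.1) are nonincreasing. Hence $\psi_q(\alpha)\le2^{-q}\binom{2q}{q}\alpha$, with equality at $\alpha=2^{-q}$. The Bonferroni constant $q!$ can thus be replaced by $2^{-q}\binom{2q}{q}$. Proposition 3.5 shows that no smaller constant is valid. □

## 3. Searching over matchings with a finite number of clusters

This section transfers the bound to estimated quantile processes and shows that it cannot be improved.

### 3.1. Heterogeneous clusters

Let $\hat\delta_{j,k}$ estimate a function $\delta\colon\mathcal U\to\mathbb R$ from treated cluster $j$ and control cluster $k$. To test $H_0\colon\delta=\delta_0$, a researcher who tries every matching reports
$$
\hat p_{\min}=\min_{h\in\mathcal H}p\bigl((\hat\delta_{j,h(j)}-\delta_0)_{1\le j\le q},\mathcal G\bigr).
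$$
I use the additive case of Assumption 3.7 of Hagemann (2023).

**Assumption 3.1.** *Jointly in $1\le j,k\le q$, $\sqrt n(\hat\delta_{j,k}-\delta)\leadsto X_{j,k}=A_j-B_k$ in $\ell^\infty(\mathcal U)$. The $A_j$ and $B_k$ are independent mean-zero Gaussian processes with continuous paths, and $\operatorname{Var}(X_{j,k}(u)+X_{j,k}(u'))>0$ for all $j,k$ and all $u,u'\in\mathcal U$.*

**Example 3.2** (Quantile treatment effects). Suppose clusters are independent, treated outcomes have quantile function $Q_1$, and control outcomes have quantile function $Q_0$. Estimate $\delta=Q_1-Q_0$ by the difference of the empirical quantile functions of clusters $j$ and $k$. This estimator is additive by construction. Assumption 3.1 then asks for a nondegenerate functional central limit theorem within each cluster. Cluster sizes and dependence structures may differ. □

**Theorem 3.3** (Size). *If Assumption 3.1 and $H_0$ hold, then for every $\alpha\in[0,1]$,*
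$$
\lim_{n\to\infty}P(\hat p_{\min}\le\alpha)=P(p_{\min}\le\alpha)\le\psi_q(\alpha).
$$

The extremal function $f^*$ does not resemble a Kolmogorov–Smirnov statistic, so one might hope for a better bound for quantile processes. There is none.

**Theorem 3.4** (Sharpness). *Let $\mathcal U$ be infinite and $\varepsilon>0$. There is a data generating process in Example 3.2 that satisfies Assumption 3.1 with $\delta=\delta_0=0$ and*
$$
\lim_{n\to\infty}P(\hat p_{\min}\le\alpha)\ge\psi_q(\alpha)-\varepsilon\qquad\text{for all }\alpha\in[0,1].
$$
*All outcomes are uniform on $[0,1]$, all clusters have the same size, and each cluster consists of independent neighborhoods of a fixed size.*

At the level $2^{-q}$, unequal cluster sizes alone are enough.

**Proposition 3.5** (Unequal cluster sizes). *In Example 3.2, let all outcomes be independent and uniform on $[0,1]$, and let $\delta_0=0$. For every $\mathcal U$ and $\varepsilon>0$, there are fixed positive relative cluster sizes such that*
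$$
\lim_{n\to\infty}P(\hat p_{\min}=2^{-q})\ge4^{-q}\binom{2q}{q}-\varepsilon.
$$

*Remarks.* (i) A prespecified matching gives the smallest possible *p*-value with probability $2^{-q}$. A search finds it with worst-case probability $4^{-q}\binom{2q}{q}\sim1/\sqrt{\pi q}$.

(ii) At a single quantile, $p_{\min}=2^{-q}$ means that each ordered treated estimate exceeds the corresponding ordered control estimate. For identically distributed clusters, this has probability $1/(q+1)$ (Hodges, 1955). Heterogeneity therefore changes the order of magnitude. □

### 3.2. Homogeneous clusters

At a fixed level, neither homogeneity nor a large number of clusters protects against a search. The next result concerns the limit experiment of Section 2.

**Proposition 3.6** (Many identical clusters). *Let all $A_j$ and $B_k$ be independent copies of a mean-zero Gaussian process $A$ with continuous paths. For $0<\alpha<1/2$,*
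$$
\lim_{q\to\infty}P(p_{\min}\le\alpha)=P\Bigl(\sup_{u\in\mathcal U}A(u)>0\Bigr).
$$

The reason is that pairing similar paths shrinks the randomization distribution and leaves the observed statistic unchanged. For a Brownian bridge on $[.1,.9]$, the arcsine law gives the limit $1-\arcsin(1/9)/\pi\approx.965$.

### 3.3. Implementation

The preceding results determine how a searched *p*-value should be reported. Call $\hat p$ *valid* if $\limsup_nP(\hat p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ whenever Assumption 3.1 and $H_0$ hold.

**Corollary 3.7** (Optimal correction). *The p-value $\psi_q(\hat p_{\min})$ is valid. If $\mathcal U$ is infinite, $\phi\colon[0,1]\to[0,1]$ is nondecreasing, and $\phi(\hat p_{\min})$ is valid, then $\phi\ge\psi_q$ on $\{r/2^q:1\le r\le2^q\}$.*

To use the correction, choose a matching by any rule, count the $r$ sign changes whose statistic is at least the observed one, and report $N_q(r)/4^q$. This is valid because $r\ge2^q\hat p_{\min}$, so the matchings need not be enumerated.

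## 4. Numerical results

Table 1 evaluates (1.1) for small $q$. The entries involve no simulation.

*Table 1. Asymptotic size with a prespecified matching, and worst-case asymptotic size after a search.*

| Number of pairs $q$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| Prespecified, $\alpha=.05$ | .031 | .047 | .047 | .047 | .049 | .050 |
| Searched, $\alpha=.05$ | .246 | .554 | .693 | .794 | .870 | .918 |
| Searched, $\alpha=.01$ | 0 | 0 | .209 | .393 | .584 | .698 |
| Searched, $\alpha=2^{-q}$ | .246 | .226 | .209 | .196 | .185 | .176 |

At $q=10$, the optimal Bonferroni constant is about 180, compared with $10!=3{,}628{,}800$. The correction is still severe, because the last row is also the smallest corrected *p*-value that any data set can produce. That value first falls below .10 at $q=32$ and below .05 at $q=128$. By comparison, a 5% test needs five pairs with a prespecified matching and six with Hagemann's averaged *p*-value.

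## 5. Conclusion

The smallest randomization *p*-value over all cluster matchings has the worst-case null distribution $\psi_q$, and quantile treatment effects come arbitrarily close to it. With few clusters, no valid monotone correction of this *p*-value can reject at conventional levels. This gives a precise reason to fix the matching in advance or to aggregate over matchings. The results require equally many treated and control clusters and an additive limit. I do not determine the worst case without these conditions.

## Appendix A. Proofs

### Auxiliary results

A *ballot word* is a finite sequence of up steps $(+)$ and down steps $(-)$ whose path, started at height zero, is never negative.

**Lemma A.1.** *(i) For $m\le2q$, there are $\binom mq$ ballot words of length $m$ with at least $q$ up steps.*

*(ii) For $0\le d<q$, there are $2\binom{2q-1-d}{q}$ ballot words of length $2q$ whose path has more than $d$ zeros at times $0,\dots,2q-1$.*

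*Proof.* By the reflection principle, $\binom ma-\binom m{a+1}$ ballot words have exactly $a\ge m/2$ up steps. Summing over $a\ge q$ gives (i).

In (ii), the height at time $2q-1$ is odd, so the last step is free and contributes the factor 2. The other steps have a unique decomposition
$$
(+,\omega_1,-,\dots,+,\omega_d,-,\omega'),
$$
where $\omega_1,\dots,\omega_d$ are possibly empty ballot words ending at zero and $\omega'$ is a ballot word. Map this word to $(\omega_1,+,\dots,\omega_d,+,\omega')$. This is a bijection onto the ballot words of length $2q-1-d$ that end at height at least $d$. Its inverse cuts at the last visits to heights $0,\dots,d-1$. These are the words with at least $q$ up steps, so (i) applies. ∎

Let $\mathbb F$ be an algebraically closed field of characteristic two. Let $\Lambda$ be the group algebra of $\mathcal C$ over $\mathbb F$, that is, the functions $\mathcal C\to\mathbb F$ with convolution as the product. Write $\tau_i$ for the element of $\mathcal C$ whose only negative entry is the $i$th, and put $s_i=1+\tau_i$. Then
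$$
\Lambda=\mathbb F[s_1,\dots,s_{2q}]/(s_1^2,\dots,s_{2q}^2),
$$
which is graded by degree in the $s_i$. Identify $w\in\mathbb F^{2q}$ with the linear form $\sum_iw_is_i$, and write $\langle w,w'\rangle=\sum_iw_iw_i'$ and $\sigma(w)=\sum_iw_i$. Every linear form has square zero. Hence $(1+tw)^2=1$ in $\Lambda[t]$, where $t$ is an indeterminate.

For linearly independent linear forms $z=(z_1,\dots,z_m)$, let $\Lambda(z)$ be the subalgebra they generate. The squarefree monomials in $z$ are a basis of it. Define
$$
\Pi_z=\prod_{i=1}^m(1+tz_i),\qquad K(z)=\{v\in\Lambda(z):\Pi_zv=v\}.
$$
A partition of $\{1,\dots,m\}$ into pairs and singletons defines a *pattern*
$$
\prod_{\text{pairs }\{i,j\}}(z_i+z_j)\prod_{\text{singletons }\{i\}}z_i.
$$

**Lemma A.2.** *Every pattern lies in $K(z)$. For each ballot word $\omega$ of length $m$, pair each down step with a distinct earlier up step in any way, and let $\pi_\omega$ be the resulting pattern. The $\pi_\omega$ form a basis of $K(z)$.*

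*Proof.* The first claim follows from $(1+tz_i)z_i=z_i$ and $(1+tz_i)(1+tz_j)(z_i+z_j)=z_i+z_j$. In the lexicographic order with $z_1>z_2>\cdots$, the leading monomial of $\pi_\omega$ is the product of the $z_i$ over the up steps of $\omega$. The $\pi_\omega$ are therefore linearly independent.

Let $\nu(m,a)$ be the dimension of the space of $v\in\Lambda(z)$ for which $\Pi_zv$ has degree at most $a$ in $t$. Then $\nu(m,-1)=0$, and $\nu(0,a)=1$ for $a\ge0$. Write $v=v_0+z_1v_1$ with $v_0,v_1\in\Lambda(z')$ and $z'=(z_2,\dots,z_m)$, so that
$$
\Pi_zv=\Pi_{z'}v_0+z_1(t\,\Pi_{z'}v_0+\Pi_{z'}v_1).
$$
If this has degree at most $a$, then $\Pi_{z'}v_1$ has degree at most $a+1$. If in addition $v_1=0$, then $\Pi_{z'}v_0$ has degree at most $a-1$. Thus
$$
\nu(m,a)\le\nu(m-1,a+1)+\nu(m-1,a-1),\qquad a\ge0.
$$
The number of nonnegative paths of length $m$ from height $a$ satisfies this recursion with equality. Hence $\dim K(z)=\nu(m,0)$ is at most the number of ballot words. ∎

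Write $\Pi=\Pi_s$ and $K=K(s)$ for $s=(s_1,\dots,s_{2q})$. The space $K$ is an ideal of $\Lambda$. By Lemmas A.1 and A.2, it has dimension $\binom{2q}{q}$.

**Lemma A.3.** *If $b=(b_0,\dots,b_{2q-1})$ is an orthonormal basis for $\langle\cdot,\cdot\rangle$, then $\sigma(b_a)=1$ for every $a$ and $\Pi_b=\Pi$.*

*Proof.* In characteristic two, $\sigma(w)^2=\langle w,w\rangle=(\sum_a\langle w,b_a\rangle)^2$. Square roots are unique, so $\sigma(w)=\sum_a\langle w,b_a\rangle$. In particular, $\sigma(b_a)=1$.

Let $\partial_w$ be the derivation of $\Lambda$ with $\partial_ws_i=w_i$. It is well defined because $\partial_w(s_i^2)=2w_is_i=0$. Since each $1+tb_a$ is its own inverse,
$$
\partial_w\Pi_b=\Pi_b\sum_at\langle w,b_a\rangle(1+tb_a)=(t\sigma(w)+t^2w)\,\Pi_b.
$$
The standard basis is also orthonormal. Hence $H=\Pi_b-\Pi$ satisfies $\partial_wH=(t\sigma(w)+t^2w)H$ for all $w$, and $H$ has no component of degree zero in $s$. If $H\neq0$, comparing degrees shows that its lowest nonzero homogeneous component is annihilated by every $\partial_w$. This is impossible, because a nonzero multilinear polynomial of positive degree has a nonzero partial derivative. ∎

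The last lemma rules out ties in the limit.

**Lemma A.4.** *Let $Z,Z'$ be jointly Gaussian mean-zero processes with continuous paths on $\mathcal U$. If $\operatorname{Var}(Z(u)-Z'(u'))>0$ for all $u,u'$, then $P(\sup Z=\sup Z')=0$.*

*Proof.* Fix $(u_0,u_0')$ and let $\xi=Z(u_0)-Z'(u_0')$. Write $Z=c\,\xi+\tilde Z$ and $Z'=c'\xi+\tilde Z'$, where $c,c'$ are continuous nonrandom functions and $(\tilde Z,\tilde Z')$ is independent of $\xi$. Because $c(u_0)-c'(u_0')=1$, there are compact neighborhoods $O,O'$ of $u_0,u_0'$ in $\mathcal U$ with $\min_Oc>\max_{O'}c'$. Given $(\tilde Z,\tilde Z')$, the difference $\max_OZ-\max_{O'}Z'$ is strictly increasing in $\xi$, so it vanishes with probability zero. Finitely many sets $O\times O'$ cover $\mathcal U^2$, and one of them contains a pair of global maximizers. ∎

### Proofs of the main results

*Proof of Theorem 2.1.* Steps 1–4 prove the upper bound. Step 5 constructs $f^*$.

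**Step 1: separating the points of the cube.** For $w\in\mathbb F^{2q}$, let $\ell_w(x)=\sum_{i:x_i=-1}w_i$. Let $D_w$ be the operator on $\Lambda$ that multiplies a function *pointwise* by $\ell_w$. Since $\ell_w(xx')=\ell_w(x)+\ell_w(x')$, this operator is a derivation of $\Lambda$. It satisfies $D_ws_i=w_i(1+s_i)$.

For $\lambda\in\mathbb F^{2q}$, put $\lambda^{(a)}=(\lambda_1^{2^a},\dots,\lambda_{2q}^{2^a})$ for $0\le a<2q$. The $m$th leading principal minor of the Gram matrix of these vectors is a polynomial in $\lambda$. When $\lambda_i=0$ for $i>m$, it equals the square of $\det(\lambda_i^{2^a})_{0\le a<m,\,1\le i\le m}$. This determinant is a sum of distinct monomials, so the minor is a nonzero polynomial. Because $\mathbb F$ is infinite, I can fix $\lambda$ at which none of these minors vanishes.

Gram–Schmidt then gives an orthonormal basis $b$ with
$$
\operatorname{span}(b_0,\dots,b_a)=\operatorname{span}(\lambda^{(0)},\dots,\lambda^{(a)}),\qquad 0\le a<2q. \tag{A.1}
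$$
Put $\ell=\ell_\lambda$ and $D=D_\lambda$. Squaring is additive, so $\ell(x)^{2^a}=\ell_{\lambda^{(a)}}(x)$ and
$$
D^{2^a}=D_{\lambda^{(a)}}. \tag{A.2}
$$
If $\ell(x)=0$, then $\ell_w(x)=0$ for all $w$ because the $\lambda^{(a)}$ span $\mathbb F^{2q}$. This forces $x=\mathbf 1$. The homomorphism $\ell$ is therefore injective.

**Step 2: from ranks to dimensions.** Define $W_0=0$ and $W_r=K+DK+\dots+D^{r-1}K$. I claim that
$$
|\{x:R_f(x)\le r\}|\le\dim W_r. \tag{A.3}
$$
The indicator of the coset $x\mathcal G_h$ is $x\prod_j(1+\tau_{2j-1}\tau_{2h(j)})$. Since $1+\tau_i\tau_l=\tau_i(s_i+s_l)$, it is a multiple of a pattern and belongs to $K$.

If $R_f(x)\le r$, choose a coset $C=x\mathcal G_h$ for which $J=\{x'\in C\setminus\{x\}:f(x')\ge f(x)\}$ has at most $r-1$ elements. Then
$$
v_x=\prod_{x'\in J}\bigl(D-\ell(x')\bigr)\,1_C\in W_r.
$$
Injectivity of $\ell$ gives $v_x(x)\ne0$. By construction, $v_x(x')=0$ for every $x'\ne x$ with $f(x')\ge f(x)$.

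Given a nontrivial linear combination of the $v_x$, choose $x$ to maximize $f$ among the points with nonzero coefficient. Exactly one term of the combination is nonzero at $x$. The $v_x$ are therefore linearly independent, which proves (A.3).

Let $\Delta_i=\dim(W_{i+1}/W_i)$. The operator $D$ induces a surjection $W_{i+1}/W_i\to W_{i+2}/W_{i+1}$, so $\Delta_i$ is nonincreasing. Also $\Delta_0=\binom{2q}q=2\binom{2q-1}q$. To obtain $\dim W_r\le N_q(r)$, it is enough to show
$$
\Delta_{2^d}\le2\binom{2q-1-d}{q},\qquad1\le d<q. \tag{A.4}
$$

**Step 3: reduction to multiplication by linear forms.** The derivation property gives
$$
D_w\Pi=\Pi\sum_itw_i(1+s_i)(1+ts_i)=\bigl(t\sigma(w)+(t+t^2)w\bigr)\Pi.
$$
Applying $D_w$ to the identity $\Pi v=v$ yields
$$
(\Pi-1)D_wv=(t+t^2)\,wv\qquad\text{for }v\in K\text{ and }\sigma(w)=0. \tag{A.5}
$$
Put $y_a=b_a+b_0$ for $1\le a<2q$. Lemma A.3 gives $\sigma(y_a)=0$. Let $I_0=0$ and $I_d=y_1K+\dots+y_dK$.

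Suppose $v\in K$ and $y_dv=\sum_{a=1}^{d-1}y_av_a$ with $v_a\in K$. By (A.5), $\Pi-1$ annihilates $D_{y_d}v-\sum_{a=1}^{d-1}D_{y_a}v_a$, so this element lies in $K$. By (A.1) and (A.2), each $D_{y_a}$ is a linear combination of $D,D^2,D^4,\dots,D^{2^a}$ whose last coefficient is nonzero. It follows that $D^{2^d}v\in W_{2^d}$.

Consider the two surjections
$$
K\to I_d/I_{d-1},\ \ v\mapsto y_dv,\qquad\text{and}\qquad K\to W_{2^d+1}/W_{2^d},\ \ v\mapsto D^{2^d}v.
$$
I have shown that the kernel of the first is contained in the kernel of the second. Hence
$$
\Delta_{2^d}\le\dim(I_d/I_{d-1}). \tag{A.6}
$$

**Step 4: counting.** Let $y=(y_1,\dots,y_{2q-1})$, and let $e_m$ be the $m$th elementary symmetric polynomial in $y$. With $t'=t(1+tb_0)$, one has $1+tb_a=(1+tb_0)(1+t'y_a)$ for $a\ge1$. Lemma A.3 and $(1+tb_0)^{2q}=1$ give
$$
\Pi=\prod_{a=1}^{2q-1}(1+t'y_a)=\sum_{m\ge0}t^m(1+mtb_0)\,e_m.
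$$
For $m\ge1$, the coefficient of $t^m$ is $e_m+(m-1)b_0e_{m-1}$. By induction on $m$, an element $v$ lies in $K$ if and only if $e_mv=0$ for all $m\ge1$. Since $\Lambda=\Lambda(y)\oplus b_0\Lambda(y)$, this shows $K=K(y)\oplus b_0K(y)$. Consequently,
$$
\dim(I_d/I_{d-1})=2\dim(I_d'/I_{d-1}'),\qquad\text{where } I_d'=\sum_{a=1}^dy_aK(y). \tag{A.7}
$$

Let $z=(z_1,\dots,z_{2q-2})$ list the $y_a$ with $a\ne d$, placing $y_1,\dots,y_{d-1}$ last. Patterns span $K(y)$. Multiplying a pattern by $y_d$ gives zero if $d$ is a singleton. If $d$ is paired with $a$, then $y_d(y_d+y_a)=y_dy_a$, so the result is $y_d$ times a pattern in $z$ that has a singleton. Such a pattern has at most $q-2$ pairs and hence degree at least $q$.

Each $\pi_\omega$ is homogeneous, with degree equal to the number of up steps of $\omega$. Lemma A.2 therefore shows that $y_dK(y)$ lies in the span of the $y_d\pi_\omega$, where $\pi_\omega$ is a basis pattern in $z$ and $\omega$ has at least $q$ up steps. These words end at a positive height, so they remain ballot words when their last up step is deleted. I can thus choose the basis so that this step is a singleton.

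If $\omega$ has an up step among its last $d-1$ positions, then $\pi_\omega=y_a\pi'$ for some $a<d$ and some pattern $\pi'$ in the remaining variables. In that case,
$$
y_d\pi_\omega=y_a\cdot(y_a+y_d)\pi'\in y_aK(y)\subset I_{d-1}'.
$$
Every other $\omega$ is determined by its first $2q-1-d$ steps, which form a ballot word with at least $q$ up steps. Lemma A.1(i) gives $\dim(I_d'/I_{d-1}')\le\binom{2q-1-d}{q}$. Together with (A.6) and (A.7), this proves (A.4) and the upper bound.

**Step 5: an extremal ranking.** Let $f^*$ be injective and increasing in the lexicographic order of the reflected path $(|S_1|,\dots,|S_{2q}|)$. Fix $x$ and cut its steps into blocks at the zeros of $S(x)$. The number of blocks is the number $L$ of zeros at times $0,\dots,2q-1$. The points with the same reflected path as $x$ arise by changing the signs of entire blocks. They form a class of size $2^L$.

In the reflected path, pair each down step from height $a+1$ to $a$ with the last preceding up step from $a$ to $a+1$. The unpaired steps are up steps in the last block, starting at heights $0,1,\dots,|S_{2q}|-1$. Their number is even, and I pair them consecutively.

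Each pair lies in one block, and its earlier member is an up step. The starting heights of the two members differ by one. Because step $i$ starts at a height with the parity of $i-1$, every pair joins an odd and an even index. The pairs therefore define some $h\in\mathcal H$, and $\mathcal G_h$ contains the sign changes of entire blocks.

Suppose $g\in\mathcal G_h$ is not constant on some block, and consider the first such block. The walk $S(gx)$ is zero at the start of this block and of each earlier one. Negating $g$ on any of these blocks therefore leaves the reflected path of $gx$ unchanged through the end of this block. To compare the paths up to that time, I may thus assume that the first index $i$ with $g_i=-1$ lies in this block and is not its first step.

The index $i$ is the earlier member of its pair, so it is an up step from a positive height. The reflected paths of $x$ and $gx$ agree before time $i$, and $|S_i(gx)|=|S_i(x)|-2$. Hence $f^*(gx)<f^*(x)$.

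It follows that $R_{f^*}(x)$ is at most the rank of $x$ from the top of its class. Classes correspond to ballot words of length $2q$, so Lemma A.1(ii) gives
$$
|\{x:R_{f^*}(x)\le r\}|\ge\sum_{\text{classes}}\min\{r,2^L\}=\sum_{i=0}^{r-1}|\{\text{classes}:L>d(i)\}|=N_q(r).
$$
This completes the proof. ∎

*Proof of Theorem 2.2.* Let $r=\lfloor2^q\alpha\rfloor$. The case $r=0$ is trivial. For each $x\in\mathcal C$, $xY$ has the same distribution as $Y$, and $R_{f_{xY}}(\mathbf 1)=R_{f_Y}(x)$. By (2.1) and Theorem 2.1,
$$
P(p_{\min}\le\alpha)=4^{-q}\,\mathrm E\,|\{x:R_{f_Y}(x)\le r\}|\le4^{-q}N_q(r),
$$
which is $\psi_q(\alpha)$. ∎

*Proof of Theorem 3.3.* Fix $h$ and $g\in\mathcal G$ with $g_j=-1$ for some $j$. By independence,
$$
\operatorname{Var}\sum_l\bigl(X_{l,h(l)}(u)-g_lX_{l,h(l)}(u')\bigr)\ge\operatorname{Var}\bigl(X_{j,h(j)}(u)+X_{j,h(j)}(u')\bigr)>0.
$$
Lemma A.4 gives $T(gX_{[h]})\ne T(X_{[h]})$ almost surely. Since $T$ is Lipschitz, the minimum *p*-value is almost surely continuous at $(X_{j,k})_{j,k}$. It is also invariant to positive scaling. The continuous mapping theorem gives $\hat p_{\min}\leadsto p_{\min}$. Both variables take values in the same finite set, so their distribution functions converge everywhere. Now apply Theorem 2.2. ∎

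*Proof of Theorem 3.4.* I first reproduce the ranking $f^*$ with a supremum statistic and then construct the data. Let $Z\sim N(0,I_{2q})$. Call a random function on $\mathcal C$ *aligned* if its values are positive, distinct, and ordered like those of $x\mapsto f^*(x\operatorname{sgn}Z)$. Alignment consists of finitely many strict inequalities. By Fatou's lemma, if an almost sure limit is aligned with probability above $1-\varepsilon$, then so are all sufficiently late terms of the sequence.

On the unit sphere of $\mathbb R^{2q}$, define the continuous function $F(w)=f^*(\operatorname{sgn}w)\min_i|w_i|$, with value zero if some $w_i=0$. Put
$$
\Phi_\eta(z)=\max_{|w|=1}\,(1+\eta F(w))\,w^\top z.
$$
For $z\ne0$, any maximizer $w_\eta$ tends to $z/|z|$ as $\eta\downarrow0$, and
$$
|z|F(z/|z|)\le\frac{\Phi_\eta(z)-|z|}{\eta}\le F(w_\eta)\,w_\eta^\top z.
$$
Because $|xZ|=|Z|$, it follows that, almost surely,
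$$
\frac{\Phi_\eta(xZ)-|Z|}{\eta}\to f^*(x\operatorname{sgn}Z)\min_i|Z_i|\qquad\text{for all }x\in\mathcal C.
$$
Fix $\eta$ so small that $x\mapsto\Phi_\eta(xZ)$ is aligned with probability above $1-\varepsilon$. Replacing the sphere by a sufficiently fine finite subset gives a function $\Phi(z)=\max_{l\le M}a_l^\top z$ with the same property.

Choose $u_1<\dots<u_M$ in $\mathcal U$. Let $\gamma\colon[0,1]\to\mathbb R^{2q}$ linearly interpolate the values $\gamma(u_l)=a_l$ and $\gamma(0)=\gamma(1)=0$. Then $\sup_{u\in\mathcal U}\gamma(u)^\top z=\Phi(z)$ whenever $\Phi(z)>0$. Choose $\kappa>0$ so small that all functions $u\mapsto u\pm\kappa\gamma_i(u)$ are distribution functions on $[0,1]$.

Index treated clusters by odd $i$ and control clusters by even $i$. Let cluster $i$ consist of $\lceil n/m\rceil$ independent neighborhoods of $m$ observations. Each neighborhood draws a fair sign $\zeta$. Given $\zeta$, its outcomes are independent with distribution function $u+\zeta\kappa\gamma_i(u)$. Every outcome is then marginally uniform, so $\delta=0$.

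The neighborhood counts of outcomes below $u$ form a sum of $m$ Vapnik–Chervonenkis classes, hence a Donsker class. The empirical process of cluster $i$ therefore converges to a continuous Gaussian process with covariance
$$
\min\{u,u'\}-uu'+(m-1)\kappa^2\gamma_i(u)\gamma_i(u').
$$
At the uniform distribution, the quantile map on $\mathcal U$ is Hadamard differentiable tangentially to continuous functions, with derivative minus the identity (van der Vaart and Wellner, 1996, Lemma 3.9.23). Hence Assumption 3.1 holds with
$$
Y_i=\mathbb B_i+\kappa\sqrt{m-1}\,Z_i\gamma_i,
$$
where the $\mathbb B_i$ are independent Brownian bridges, independent of $Z$. The bridges ensure the variance condition.

As $m\to\infty$, $f_Y(x)/(\kappa\sqrt{m-1})\to\sup_u\gamma(u)^\top(xZ)$ almost surely. Fix $m$ so large that $f_Y$ is aligned with probability above $1-\varepsilon$. On that event, (2.1) gives $2^qp_{\min}=R_{f^*}(\operatorname{sgn}Z)$. Since $\operatorname{sgn}Z$ is uniform on $\mathcal C$, Theorems 2.1 and 3.3 give the result. ∎

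*Proof of Proposition 3.5.* If cluster $i$ has $\lceil n/c_i^2\rceil$ observations, Assumption 3.1 holds with $Y_i=c_i\mathbb B_i$. Define
$$
V_i=\sup_u(Y_1+\dots+Y_{i-1}+Y_i)(u)-\sup_u(Y_1+\dots+Y_{i-1}-Y_i)(u).
$$
Lemma A.4 gives $V_i\ne0$ almost surely. Negating $Y_i$ negates $V_i$ and leaves $V_1,\dots,V_{i-1}$ unchanged. The signs of the $V_i$ are therefore independent and fair. They form a ballot word with probability $4^{-q}\binom{2q}q$.

Set $c_1=1$. Choose $c_2,\dots,c_{2q}>0$ successively so that, for each $l\ge2$, $4q\|Y_l\|<\min_{i<l}|V_i|$ with probability at least $1-\varepsilon/(2q)$. With probability at least $1-\varepsilon$, all $i$ then satisfy $|V_i|>2\sum_{l>i}\|Y_l\|$.

Suppose this holds and the signs form a ballot word. Pair its steps as in Step 5 to obtain $h$. For $g\in\mathcal G_h\setminus\{\mathbf 1\}$, the first index $i$ with $g_i=-1$ is an up step. Hence
$$
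f_Y(\mathbf 1)-f_Y(g)\ge V_i-2\sum_{l>i}\|Y_l\|>0,
$$
and $p_{\min}=2^{-q}$. The result follows from Theorem 3.3. ∎

*Proof of Proposition 3.6.* The variable $T_q=\sqrt q\,T(X_{[h]})$ does not depend on $h$ and is distributed like $\sqrt2\sup A$. If $T_q\le0$, then $p_{\min}\ge1/2$ because $T(gX)+T(-gX)\ge0$. If $T_q>0$, Markov's inequality gives $p_{\min}\le M_q/T_q$, where
$$
M_q=\min_{h\in\mathcal H}\mathrm E_g\Bigl\|q^{-1/2}\sum_jg_j(A_j-B_{h(j)})\Bigr\|
$$
and $\mathrm E_g$ averages over $\mathcal G$. It suffices to show that $M_q\to0$ in probability as $q\to\infty$.

The process $A$ has an expansion $\sum_l\xi_l\varphi_l$ with independent standard normal $\xi_l$ and continuous $\varphi_l$. The remainder $A'$ after $m$ terms satisfies $\mathrm E\|A'\|\to0$ as $m\to\infty$ (Ledoux and Talagrand, 1991, Proposition 3.6).

Fix $m$. Let $\rho_q^2$ be the smallest average squared distance, over matchings, between the vectors of the first $m$ coefficients of $A_j$ and $B_{h(j)}$. Then $\rho_q$ is the quadratic Wasserstein distance between two empirical distributions. Both converge almost surely to $N(0,I_m)$, together with their second moments, so $\rho_q\to0$ almost surely. The triangle and Cauchy–Schwarz inequalities give
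$$
M_q\le\rho_q\sum_{l\le m}\|\varphi_l\|+\mathrm E_g\Bigl\|q^{-1/2}\sum_jg_jA_j'\Bigr\|+\mathrm E_g\Bigl\|q^{-1/2}\sum_kg_kB_k'\Bigr\|.
$$
The last two terms do not depend on the matching, and each has expectation $\mathrm E\|A'\|$. Let $q\to\infty$ and then $m\to\infty$. ∎

*Proof of Corollary 3.7.* Let $a$ be the largest element of $\{r/2^q:0\le r\le2^q\}$ with $\psi_q(a)\le\alpha$. Theorem 3.3 gives
$$
\lim_nP(\psi_q(\hat p_{\min})\le\alpha)=\lim_nP(\hat p_{\min}\le a)\le\psi_q(a)\le\alpha.
$$
Conversely, if $\phi(\hat p_{\min})$ is valid, monotonicity gives $\phi(a)\ge\lim_nP(\hat p_{\min}\le a)$ for every $a=r/2^q$ and every null distribution that satisfies Assumption 3.1. By Theorem 3.4, the supremum of the right-hand side is $\psi_q(a)$. ∎
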